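# Sharp limits for low rank plus sparse decomposition of high resolution synthetic aperture radar data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately robust principal component analysis (RPCA) can separate moving from stationary point targets in noise-free baseband synthetic aperture radar (SAR) data. We work in a high resolution, narrow band limit with unaliased sampling. The scene is fixed, every echo migrates in range, and no two echoes migrate in parallel. Consider a moving target that is no brighter than any stationary target and whose echo migrates faster than all of theirs. Let $\theta$ be the fraction of the aperture that it spends at ranges visited, at any time, by a stationary echo. We prove that the limiting relative $\ell_1$ error of RPCA is at least $\theta$, for every fixed Schwartz pulse shape and every choice of the RPCA weight. We then attain this bound with a lossless all-pass filter that partly undoes the pulse compression. For a Gaussian pulse, chirp parameter $\beta$ and an explicit weight, the error tends to $\theta$ when the ratio of migration rates exceeds $1+\beta^{-2}$. It drops to $O(1/M)$ with $M$ slow time windows. The threshold $1+\beta^{-2}$ cannot be lowered. The fully compressed Gaussian pulse leaves a positive error at every ratio and every weight, even for two targets that never share a range.

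## 1 Introduction

### 1.1 Synthetic aperture radar imaging of moving targets

A SAR platform emits a pulse at each slow time $s$ and records the echo as a function of the fast time $t$. A point target draws a curve in the $(s,t)$ plane, called its trace, and images are formed by summing the data along candidate traces. Moving and stationary targets require different families of traces, so it is useful to separate their echoes before imaging.

Travel times are measured relative to a reference point in the scene. This makes the stationary traces nearly vertical, but not exactly so: a target that is offset in cross-range drifts in range as the platform passes. We show that this drift sets the limit of low rank plus sparse separation at high resolution.

### 1.2 The SAR data matrix

We use the baseband model of Leibovich, Papanicolaou and Tsogka [5]. Let $I$ and $W$ be compact intervals of slow and fast time. The data matrix is

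$$
D(s,t)=\sum_{j=1}^N\sigma_j\,e^{i\omega\tau_j(s)}f\big(B(t-\tau_j(s))\big),\qquad s\in I\cap\Delta s\,\mathbb Z,\quad t\in W\cap\Delta t\,\mathbb Z. \tag{1.1}
$$

Here $\omega$ is the carrier frequency and $B$ the bandwidth. Target $j$ has reflectivity $\sigma_j\ne0$ and relative travel time $\tau_j$. We refer to values of $t$ as ranges. The pulse shape $f$ is a nonzero Schwartz function, and $\hat f(\xi)=\int f(u)e^{-2\pi i\xi u}du$. A pulse compressed by its matched filter has $\hat f\ge0$. Up to a rescaling of $B$, the pulse analyzed in [5] is the Gaussian $e^{-\pi u^2}$.

Throughout, each $\tau_j$ is real analytic near $I$ and maps $I$ into the interior of $W$. We assume that no $\tau_j$, and no difference $\tau_j-\tau_k$ with $j\ne k$, is constant. There is at least one target of each kind, and we write $D=L_o+S_o$ for the split into stationary and moving echoes. We fix bounds $v_0$ and $v$ on the range rates:

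$$
|\tau_j'|\le v_0\ \text{ on } I\text{ for stationary targets},\qquad |\tau_j'|\ge v\ \text{ on } I\text{ for moving targets}.
$$

Unless another variable is indicated, limits are taken with the scene and $f$ fixed, along any sequence such that

$$
B\to\infty,\qquad \frac{\omega}{B}\to\infty,\qquad B\Delta t\to0,\qquad \omega\Delta s\,\max_{j,k}\max_I|\tau_j'-\tau_k'|\le\pi. \tag{1.2}
$$

Thus the traces cross many resolution cells, the signal is narrow band, the pulse is finely sampled, and Doppler differences are not aliased. These conditions imply $B\Delta s\to0$.

### 1.3 Robust principal component analysis and earlier work

RPCA returns a minimizer $(L,S)$ of

$$
\|L\|_*+\eta\|S\|_1\quad\text{subject to}\quad L+S=D, \tag{1.3}
$$

where $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|_1$ the entrywise $\ell_1$ norm. Our results hold for every choice of minimizer. We measure the error by

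$$
\mathcal E=\|S-S_o\|_1/\|S_o\|_1 .
$$

The trivial output $S=0$ has $\mathcal E=1$.

The exact recovery theorems of [2, 3] require $S_o$ to have a small support and $L_o$ to be incoherent, and they do not cover (1.1). Borcea, Callaghan and Papanicolaou [1] introduced RPCA for SAR data. They estimated the rank of one or two traces by Szegő theory and found numerically that windowing in fast time helps.

In [5], the ratio $\|A\|_*/\|A\|_1$ is estimated for one stationary and one moving echo. The two values give an interval $[\eta_{\min},\eta_{\max}]$ of candidate weights, and $\eta^*=\sqrt{\eta_{\min}\eta_{\max}}$ is recommended. As its authors note, this is only a necessary condition. Their simulations suggest that $\eta^*$ removes the need for windowing. Later work treats tensors of sub-apertures by the same ratio criterion [6], or moves the decomposition to the image domain [8]. We know of no earlier bound on $\mathcal E$ for this model that holds for all weights, and no earlier proof of separation for it.

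Our construction uses a chirp. Chirp modulation is known to reduce coherence in compressed sensing, where it is called spread spectrum [7, 9]. The use of a dual certificate follows [2, 3].

### 1.4 Summary of main results

All results concern the model (1.1) in the limit (1.2). For this summary, take one moving target with $v>v_0$, no brighter than any of $K$ stationary ones.

Each stationary target casts a *shadow* over all the ranges that it ever visits. The error is at least the fraction $\theta$ of the aperture that the moving target spends in shadow, for every pulse shape and weight (Theorem 1). The worst case is $\theta=\min(1,Kv_0/v)$. So on the full aperture, the range rate needed for any nontrivial guarantee grows linearly with $K$.

The bound is attained when a chirp is put back into the compressed Gaussian pulse. Any other matched filter pulse approaches it as the chirp grows (Theorem 2). With slow time windows as well, the error can be made arbitrarily small whenever $v>v_0$, for any number of targets and any reflectivities (Corollary 3).

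Scenes with two targets show that these thresholds are sharp (Theorem 4). They also show that the compressed Gaussian pulse of [5] does not attain the bound. At any fixed ratio $v/v_0$, its error approaches or exceeds $1$ as the moving target becomes faint, whatever the weight.

## 2 Robust PCA with a chirped data matrix

### 2.1 Chirped data matrix

For $\beta>0$, we filter each baseband return in fast time so that $f$ is replaced by $f_\beta$, where

$$
\hat f_\beta(\xi)=e^{-i\pi\beta\xi^2}\hat f(\xi),\qquad f_\beta=c_\beta*f,\qquad c_\beta(u)=\beta^{-1/2}e^{-i\pi/4}e^{i\pi u^2/\beta}. \tag{2.1}
$$

The filter is unitary and preserves the power spectrum. For the Gaussian pulse,

$$
f_\beta(u)=(1+i\beta)^{-1/2}\,e^{-\pi u^2/(1+\beta^2)}\,e^{i\pi u^2/(\beta+\beta^{-1})}. \tag{2.2}
$$

The reason for the filter is as follows. To assign a whole trace to $S$, the optimality conditions need the phase $f/|f|$ to have a bounded Fourier transform. To assign a whole trace to $L$, they need the same of $\hat f/|\hat f|$. For the compressed Gaussian both phases are constant, and their transforms are point masses. For (2.2) both phases are chirps, and their transforms have constant modulus.

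When the filter is used, $D$, $S_o$ and $\mathcal E$ refer to the filtered data. Each pixel of a matched filter image pairs the data with a matrix of bounded entries, so $\mathcal E$ also controls the image error uniformly.

### 2.2 Separation error of RPCA

Two targets *share a range* if $\tau_j(I)\cap\tau_k(I)\ne\emptyset$. We use the following hypothesis, which holds in particular for a single faint moving target.

**(H)** No two moving targets share a range. If a moving target $j$ shares a range with a stationary target $k$, then $|\sigma_j|\le|\sigma_k|$.

Define the shadow and the shadowed fraction by

$$
Z=\bigcup_{k\ \rm stationary}\tau_k(I),\qquad 
\theta=\frac{\sum_{j\ \rm moving}|\sigma_j|\,|\tau_j^{-1}(Z)|}{|I|\sum_{j\ \rm moving}|\sigma_j|},
$$

with preimages taken in $I$. Let $S_{\rm vis}$ be $S_o$ with its columns in $Z$ set to zero. We write the weight as

$$
\eta=\lambda B\sqrt{\Delta s\,\Delta t}.
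$$

**Theorem 1 (lower bound).** *Assume (H) and $v\ge v_0$. For every pulse shape $f$ and every sequence of weights $\eta>0$,*

$$
\liminf\mathcal E\ge\theta .
$$

*The same holds if $W$ is cut into finitely many fixed intervals and RPCA is applied on each with its own weight.*

**Theorem 2 (the bound is attained).** *Assume (H), $v>v_0$ and $\hat f\ge0$. Apply RPCA to the data with pulse $f_\beta$.*

*(a) Let $f$ be the Gaussian, let $v/v_0>1+\beta^{-2}$, and fix $\lambda>0$ with*

$$
\frac{v_0}{\beta}<\lambda^2<\frac{v}{\beta+\beta^{-1}}. \tag{2.3}
$$

*Then $\|S-S_{\rm vis}\|_1/\|S_o\|_1\to0$, and $\mathcal E\to\theta$.*

*(b) For general $f$ take $\lambda^2=\sqrt{vv_0}/\beta$. Then*

$$
\lim_{\beta\to\infty}\ \limsup\ \|S-S_{\rm vis}\|_1/\|S_o\|_1=0 .
$$

For example, $\beta=1$ widens the Gaussian by a factor $\sqrt2$ and suffices when $v>2v_0$.

The interval (2.3) does not involve the aperture length, while shadows shrink with the aperture. Hence windows in slow time, unlike fixed windows in fast time, remove the obstruction.

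**Corollary 3 (slow time windows).** *Assume $v>v_0$ and $\hat f\ge0$, but not (H). Cut $I$ into $M$ equal windows, apply RPCA to the filtered data on each, and reassemble the outputs. For every $\delta>0$ there are $M$, $\beta$ and $\lambda$ such that $\limsup\mathcal E<\delta$.*

*For the Gaussian, any fixed $\beta,\lambda$ satisfying (2.3) give $\lim_{M\to\infty}\limsup\mathcal E=0$. With one moving target they give $\limsup\mathcal E=O(1/M)$.*

**Theorem 4 (velocity thresholds).** *Consider one moving and one stationary target that share no range, so that $\theta=0$. Let their traces be straight, with slopes of modulus $v$ and $v_0$. Put $q=v/v_0$, and assume $\kappa=|\sigma_{\rm stationary}/\sigma_{\rm moving}|\ge1$. The following hold for every sequence of weights.*

*(a) If $q<1$, then $\liminf\mathcal E\ge1$ for every pulse shape.*

*(b) If $q<1+\beta^{-2}$, then $\liminf\mathcal E>0$ for the chirped Gaussian (2.2).*

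*(c) For the compressed Gaussian $e^{-\pi u^2}$,*

$$
\liminf\mathcal E\ge\tfrac18e^{-4\pi\sqrt q},\qquad\text{and}\qquad
\liminf\mathcal E\ge1-\sqrt{\frac{4\pi q}{\log(\kappa/8)}}\quad\text{if }\kappa>8 .
$$

### 2.3 A scene that no weight separates

Let $I=[0,1]$ and $v_0<v<Kv_0$. Take a moving trace $vs$ and $K$ stationary traces

$$
\tau_k(s)=(k-1)v/K+a_ks,\qquad k=1,\dots,K,
$$

with distinct slopes $a_k\in[v/K,v_0]$. Let every stationary target be at least as bright as the moving one. Then $Z\supset[0,v]$ and $\theta=1$.

By Theorem 1, no pulse shape and no weight does asymptotically better than $S=0$. Yet the moving trace meets each stationary trace at most once, and by Corollary 3 the same scene can be separated to any accuracy.

For any scene with one moving and $K$ stationary targets, $|Z|\le Kv_0|I|$, so $\theta\le Kv_0/v$. When $v\ge Kv_0$, the traces above with $a_k$ just below $v_0$ come arbitrarily close to equality. The supremum of $\theta$ is therefore $\min(1,Kv_0/v)$.

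## 3 Analysis of RPCA

The problem is homogeneous in $D$, so we normalize the pulse in use to have $L^1$ norm one. Set $a=B\Delta s\Delta t$ and

$$
|A|_1=a\|A\|_1,\qquad |A|_*=\sqrt{\Delta s\Delta t}\,\|A\|_*,\qquad |A|_{\rm op}=B\sqrt{\Delta s\Delta t}\,\|A\|,
$$

where $\|A\|$ is the spectral norm. Put $\langle Y,A\rangle=a\operatorname{Re}\sum_{s,t}\overline{Y(s,t)}A(s,t)$. Then

$$
\langle Y,A\rangle\le|Y|_{\rm op}|A|_*,\qquad \langle Y,A\rangle\le\|Y\|_\infty|A|_1 .
$$

Problem (1.3) minimizes $|L|_*+\lambda|S|_1$. Let $V$ be the minimum. Comparison with $(0,D)$ gives

$$
|S|_1\le|D|_1,\qquad |L|_*\le\lambda|D|_1. \tag{3.1}
$$

### 3.1 Estimation of matrix norms

A *cell system of tolerance* $\varepsilon\in[0,1]$ is a finite family of disjoint closed intervals $J\subset W$, called cells, with the following properties.

1. Each $\tau_j^{-1}(J)$ is a finite union of disjoint intervals, each mapped diffeomorphically onto $J$. We call these intervals *passes*. Every cell has a pass, and all passes over one cell are disjoint. We denote passes by $I_b$, write $b\in J$, and write $\tau_b,\sigma_b$ for the data of the corresponding target.
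2. On $I_b$ we have $1/|\tau_b'|\le(1+\varepsilon)|I_b|/|J|$, and $\tau_b'-\tau_k'$ has no zero for any other target $k$.
3. The passes of each target cover $I$ up to measure $\varepsilon$.

Such systems exist for every $\varepsilon>0$. Call a range exceptional if it equals some $\tau_l(s)$, where $s$ is an endpoint of $I$ or a zero of some $\tau_j'$, $\tau_j-\tau_k$ or $\tau_j'-\tau_k'$ with $j\ne k$. By analyticity there are finitely many exceptional ranges, each with finitely many preimages. Between them, the solutions of the equations $\tau_j(s)=x$ form smooth branches that do not meet. Remove small neighborhoods of the exceptional ranges, cut the rest into short intervals separated by much shorter gaps, and discard the intervals without a pass.

Given one profile $h_b$ for each pass, define the matrix

$$
\mathcal T[h](s,t)=\sum_J\sum_{b\in J}\mathbf 1_{I_b}(s)\mathbf 1_J(t)\,e^{i\omega\tau_b(s)}h_b\big(B(t-\tau_b(s))\big).
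$$

The rectangles $I_b\times J$ are disjoint. We write $\sigma h$ for the family $(\sigma_bh_b)$, and $\sigma f$ for $(\sigma_bf)$.

**Lemma 5.** *Fix a cell system, and let $h,y$ be families of Schwartz functions.*

*(i) We have*

$$
|\mathcal T[h]|_1\to\sum_b|I_b|\,\|h_b\|_1,\qquad \langle\mathcal T[y],\mathcal T[h]\rangle\to\sum_b|I_b|\operatorname{Re}\int\bar y_bh_b .
$$

*The echo of target $j$ equals the part of $\mathcal T[\sigma f]$ on the passes of $j$, plus a remainder $R_j$. Here $\limsup|R_j|_1\le|\sigma_j|\varepsilon$, and the restriction of $R_j$ to the rectangles tends to zero in $|\cdot|_1$.*

*(ii)* $\displaystyle\limsup|\mathcal T[h]|_*\le\sum_J\int\Big(|J|\sum_{b\in J}|I_b|\,|\hat h_b(\xi)|^2\Big)^{1/2}d\xi.$

*(iii)* $\displaystyle\limsup|\mathcal T[y]|_{\rm op}^2\le(1+\varepsilon)\max_J\sup_\xi\sum_{b\in J}\frac{|I_b|}{|J|}\,|\hat y_b(\xi)|^2.$

The proof is in Appendices A and B. A cell lies in $Z$ if it has a stationary pass, and is disjoint from $Z$ otherwise. Letting $\varepsilon\to0$ in (i) therefore gives

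$$
|D|_1\to|I|\sum_j|\sigma_j|,\qquad |S_o|_1\to|I|\sum_{j\ \rm moving}|\sigma_j|,\qquad \frac{|S_o-S_{\rm vis}|_1}{|S_o|_1}\to\theta. \tag{3.2}
$$

### 3.2 RPCA behavior as a function of $\eta$

Suppose first that $\lambda\to\infty$. Comparison with the decomposition whose low rank part is $\mathcal T[\sigma f]$ gives

$$
|S|_1\le\lambda^{-1}|\mathcal T[\sigma f]|_*+|D-\mathcal T[\sigma f]|_1 .
$$

By Lemma 5, $\limsup|S|_1\le\varepsilon\sum_j|\sigma_j|$ for every $\varepsilon>0$. Hence

$$
\lambda\to\infty\quad\Longrightarrow\quad|S|_1\to0\ \text{ and }\ \mathcal E\to1. \tag{3.3}
$$

When $\lambda\to\lambda_\infty<\infty$, RPCA reduces to a problem for profiles. Let $X=\{g\in L^1(\mathbb R):\hat g\in L^1(\mathbb R)\}$, and put $m_b=|\sigma_b||I_b|$ and $w_b=|\sigma_b|^2|I_b|$. For a family $g=(g_b)$ in $X$, define

$$
\mathcal N(g)=\sum_J\int\Big(|J|\sum_{b\in J}w_b|\hat g_b|^2\Big)^{1/2}d\xi,\qquad 
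\Phi(g)=\mathcal N(g)+\lambda_\infty\sum_bm_b\|f-g_b\|_1 .
$$

**Lemma 6.** *Let $\lambda\to\lambda_\infty\in[0,\infty)$ and fix a cell system of tolerance $\varepsilon$. There are a subsequence and a family $g$ in $X$ such that*

$$
\Phi(g)\le\inf\Phi+C\varepsilon, \tag{3.4}
$$

$$
\liminf|S-S_o|_1\ge\sum_{b\ \rm moving}m_b\|g_b\|_1+\sum_{b\ \rm stationary}m_b\|f-g_b\|_1. \tag{3.5}
$$

*The constant $C$ depends only on the scene and $\lambda_\infty$.*

*Proof.* We average a matrix $A$ along the pass $b\in J$ by forming the measure

$$
\nu_b(A)=\frac{a}{\sigma_b|I_b|}\sum_{(s,t)\in I_b\times J}e^{-i\omega\tau_b(s)}A(s,t)\,\delta_{B(t-\tau_b(s))}.
$$

The total variations satisfy

$$
\sum_bm_b\|\nu_b(A)\|_1\le|A|_1. \tag{3.6}
$$

By (3.1), $|L|_1\le2|D|_1$ is bounded. So along a subsequence each $\nu_b(L)$ converges weak-$*$ to a finite measure $g_b$. By Lemma 5(i), $\nu_b(D)\to f$, while $\nu_b(L_o)$ tends to $f$ on stationary passes and to $0$ on moving ones.

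Apply (3.6) to $S-S_o=L_o-L$ and to $S=D-L$. Lower semicontinuity of the total variation gives (3.5) and

$$
\sum_bm_b\|f-g_b\|_1\le\liminf|S|_1 .
$$

Next let $\hat y_b\in C_c^\infty$ satisfy $\sum_{b\in J}|I_b||\hat y_b|^2\le|J|$ pointwise for each $J$. By Lemma 5(iii),

$$
\operatorname{Re}\sum_b\sigma_b|I_b|\int\overline{\hat y_b}\,\hat g_b=\lim\langle\mathcal T[y],L\rangle\le(1+\varepsilon)\liminf|L|_* .
$$

The supremum of the left side over such $y$ is $\mathcal N(g)$. It is finite by (3.1), so $\hat g_b\in L^1$ and $g_b\in X$. Thus $\Phi(g)\le(1+\varepsilon)\liminf V\le\liminf V+C\varepsilon$.

Conversely, for a Schwartz family $h$, take $\mathcal T[\sigma h]$ as the low rank part. Lemma 5(i) and (ii) give $\limsup V\le\Phi(h)+C\varepsilon$. Schwartz functions are dense in $X$ for the norm $\|g\|_1+\|\hat g\|_1$, so (3.4) follows. ∎

### 3.3 The lower bound

The idea is that, within one cell, RPCA ranks echoes by brightness. If a faint echo went to $S$ in greater proportion than a bright one, averaging their profiles would lower the objective.

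*Proof of Theorem 1.* Pass to a subsequence along which $\mathcal E$ tends to its lower limit and $\lambda\to\lambda_\infty\in[0,\infty]$. By (3.3) we may assume $\lambda_\infty<\infty$. Fix $\varepsilon>0$, take $g$ from Lemma 6, and put $r_b=\|f-g_b\|_1$. Constants below are independent of the cell system. Note that $\mathcal N(g)\le\Phi(0)+C\varepsilon\le C$.

Moving traces are monotone, so by (H) each cell has at most one moving pass. In each cell $J\subset Z$ with a moving pass $b$, choose a stationary pass $b'$. We have $|I_b|\le|J|/v\le|J|/v_0\le|I_{b'}|$ and $|\sigma_b|\le|\sigma_{b'}|$. Hence

$$
m_b\le m_{b'},\qquad w_b\le w_{b'},\qquad p:=\frac{w_b}{w_b+w_{b'}}\le\frac{m_b}{m_b+m_{b'}}. \tag{3.7}
$$

The cell contributes at least $m_b(\|g_b\|_1+r_{b'})$ to (3.5). If $r_b\le r_{b'}$, this is at least $m_b$, because $\|g_b\|_1\ge1-r_b$.

Call the cell *inverted* if $r_b>r_{b'}$. Define $\tilde g$ by replacing both $g_b$ and $g_{b'}$ with $pg_b+(1-p)g_{b'}$ in every inverted cell. The second term of $\Phi$ does not increase, since (3.7) and $r_b>r_{b'}$ give

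$$
(m_b+m_{b'})\big(pr_b+(1-p)r_{b'}\big)\le m_br_b+m_{b'}r_{b'} .
$$

So (3.4) implies $\mathcal N(g)-\mathcal N(\tilde g)\le C\varepsilon$.

In an inverted cell, the expression under the square root in $\mathcal N$ decreases by

$$
|J|\frac{w_bw_{b'}}{w_b+w_{b'}}|\hat g_b-\hat g_{b'}|^2\ \ge\ \frac v2\,m_b^2\,|\hat g_b-\hat g_{b'}|^2 .
$$

Minkowski's inequality for $\mathbb R^2$-valued functions of $(J,\xi)$ now gives

$$
\mathcal N(\tilde g)^2+\frac v2\Big(\sum_{\rm inverted}m_b\|\hat g_b-\hat g_{b'}\|_1\Big)^2\le\mathcal N(g)^2 .
$$

Therefore $\sum_{\rm inverted}m_b\|g_b-g_{b'}\|_\infty\le C\sqrt\varepsilon$. For every $R>0$, the triangle inequality gives

$$
\|g_b\|_1+r_{b'}\ge\int_{-R}^R|f|-2R\|g_b-g_{b'}\|_\infty .
$$

Summing over the cells in $Z$ with a moving pass, we obtain

$$
\liminf|S-S_o|_1\ge\sum_{j\ \rm moving}|\sigma_j|\big(|\tau_j^{-1}(Z)|-\varepsilon\big)\int_{-R}^R|f|\ -\ CR\sqrt\varepsilon .
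$$

Let $\varepsilon\to0$, then $R\to\infty$, and use (3.2).

For a fast time window $W'$, add its endpoints to the exceptional ranges and keep only the cells inside $W'$. The proofs of Lemma 6 and of $|S|_1\to0$ in (3.3) apply to the submatrix, and so does the argument above. They bound the error on $W'$ below by $\sum_{j\ \rm moving}|\sigma_j||\tau_j^{-1}(Z\cap W')|$. Summing over the windows completes the proof. ∎

### 3.4 Separation of the chirped data

Both parts of Theorem 2 follow from one estimate. The number $d$ below measures how far the phase of the pulse is from an exact chirp.

**Proposition 7.** *Assume (H). Let the data have a pulse $f$ with $\|f\|_1=1$ and $\hat f=|\hat f|e^{-i\pi\beta\xi^2}$, where $\beta>0$. Let $z(u)=e^{i\phi}e^{i\pi u^2/\gamma}$ with $\phi\in\mathbb R$ and $\gamma>0$, and put $d=1-\operatorname{Re}\int\bar zf$. Fix $\lambda>0$ and $0<\rho<1$ such that*

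$$
v_0/\beta\le\rho^2\lambda^2,\qquad \lambda^2\gamma\le\rho^2v. \tag{3.8}
$$

*Then, for every $R>0$,*

$$
\limsup|S-S_{\rm vis}|_1\le C\Big(\lambda R\sqrt d+\int_{|u|>R}|f|\Big),
$$

*where $C$ depends only on the scene, $v$ and $\rho$.*

*Proof.* Take a cell system of tolerance $\varepsilon>0$. We write $o_\varepsilon$ for any term whose modulus has an upper limit, under (1.2), that tends to zero with $\varepsilon$. Call a cell *clear* if it is disjoint from $Z$. A clear cell has exactly one pass, which is moving. Let $\Pi$ be the diagonal projection onto the columns in clear cells.

*Step 1: a dual certificate.* Put $\chi(u)=e^{-\pi\varepsilon^2u^2}$ and $Q_J=(\sum_{b\in J}w_b/|J|)^{1/2}$. For $b\in J$ define

$$
y_b=\frac{\sigma_b}{Q_J}\,c_\beta\chi\quad\text{if }J\subset Z,\qquad y_b=\lambda\frac{\sigma_b}{|\sigma_b|}\,z\chi\quad\text{if $J$ is clear}.
$$

Let $Y=\mathcal T[y]$, $Y_2=Y\Pi$ and $Y_1=Y-Y_2$.

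If $J\subset Z$, then $Q_J^2\ge|\sigma_b|^2/v_0$ for every stationary $b\in J$. By (H) the same holds for a moving $b\in J$. So (3.8) gives

$$
\|Y_1\|_\infty\le\rho\lambda,\qquad\|Y\|_\infty\le\lambda. \tag{3.9}
$$

Since $\hat\chi$ is a probability density, $|\widehat{c_\beta\chi}|\le1$ and $|\widehat{z\chi}|\le\sqrt\gamma$. In a clear cell, $|I_b|/|J|\le1/v$. Lemma 5(iii) and (3.8) give

$$
|Y_1+Y_2/\rho|_{\rm op}\le1+o_\varepsilon,\qquad|Y_1|_{\rm op}\le1+o_\varepsilon. \tag{3.10}
$$

Put $\ell=\|\hat f\|_1\sum_{J\subset Z}|J|Q_J$ and $m=\sum_{b\ \rm clear}m_b$. We have $m\le C$, and $\sum_J|J|Q_J\le C$ by Cauchy–Schwarz. Parseval's identity gives $\int\bar c_\beta f=\|\hat f\|_1$. Hence, by Lemma 5(i),

$$
\langle Y_1,D\rangle=\ell+o_\varepsilon,\qquad\langle Y_2,D\rangle=\lambda m(1-d)+o_\varepsilon. \tag{3.11}
$$

Taking $\mathcal T[\sigma f](\mathrm{Id}-\Pi)$ as a competing low rank part, Lemma 5(i) and (ii) give

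$$
|L|_*+\lambda|S|_1\le\ell+\lambda m+o_\varepsilon. \tag{3.12}
$$

*Step 2: $L$ is small on the clear columns.* Let $P=\mathrm{Id}-(1-\rho)\Pi$, so that $Y=(Y_1+Y_2/\rho)P$. From (3.9)–(3.12),

$$
|L|_*\le\langle Y,L\rangle+\lambda md+o_\varepsilon\le|LP|_*+\lambda md+o_\varepsilon .
$$

Every unit vector $x$ satisfies $\|Px\|^2+(1-\rho^2)\|\Pi x\|^2=1$. Apply this to the right singular vectors of $L$ and use the triangle inequality in $\mathbb R^2$. This gives

$$
|LP|_*^2+(1-\rho^2)|L\Pi|_*^2\le|L|_*^2 .
$$

Thus $(1-\rho^2)|L\Pi|_*^2\le2|L|_*(\lambda md+o_\varepsilon)$. By (3.1) and (3.2),

$$
|L\Pi|_*\le C\lambda\sqrt d+o_\varepsilon. \tag{3.13}
$$

*Step 3: $S$ is correct near the visible traces.* Let $G$ be the set of grid points in the clear rectangles $I_b\times J$ with $B|t-\tau_b(s)|\le R$. It has at most $N(2R/(B\Delta t)+1)$ points in each row and at most $2R/(vB\Delta s)+1$ in each column. By Schur's test, a matrix supported on $G$ with entries of modulus at most one has $|\cdot|_{\rm op}\le CR+o(1)$. Applying this to the matrix of phases of $L$ on $G$, and using (3.13), we get

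$$
|\mathbf 1_GL|_1\le C\lambda R\sqrt d+o_\varepsilon .
$$

Lemma 5(i) gives $|S_{\rm vis}|_1=m+o_\varepsilon$ and $|\mathbf 1_GD-S_{\rm vis}|_1\le m\int_{|u|>R}|f|+o_\varepsilon$. Hence

$$
|\mathbf 1_GS-S_{\rm vis}|_1\le C\zeta+o_\varepsilon,\qquad \zeta:=\lambda R\sqrt d+\int_{|u|>R}|f|. \tag{3.14}
$$

*Step 4: $S$ is small elsewhere.* The matrix $Y_1$ vanishes on $G$. So (3.9)–(3.11) give

$$
|L|_*\ge\langle Y_1,D-S\rangle-o_\varepsilon\ge\ell-\rho\lambda|\mathbf 1_{G^c}S|_1-o_\varepsilon .
$$

Inserting this in (3.12) and using (3.14), we find

$$
(1-\rho)|\mathbf 1_{G^c}S|_1\le m-|\mathbf 1_GS|_1+o_\varepsilon\le C\zeta+o_\varepsilon .
$$

Combine this with (3.14) and let $\varepsilon\to0$. ∎

*Proof of Theorem 2.* We apply Proposition 7 to $f_\beta/\|f_\beta\|_1$.

(a) By (2.2), $z=f_\beta/|f_\beta|$ is a chirp with $\gamma=\beta+\beta^{-1}$, and $d=0$. Condition (2.3) gives (3.8) for some $\rho<1$. Let $R\to\infty$ and use (3.2).

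(b) Take $z=\sqrt\beta\,c_\beta$, $\gamma=\beta$ and $\rho^2=\sqrt{v_0/v}$. Then (3.8) holds, with $\rho$ independent of $\beta$. Expanding the square in $c_\beta*f$ gives $f_\beta(u)=c_\beta(u)F_\beta(u/\beta)$, where $F_\beta$ is the Fourier transform of $f(x)e^{i\pi x^2/\beta}$. Hence $d=1-\|\hat f\|_1/\|F_\beta\|_1$.

Taylor's formula in the Schwartz topology gives

$$
F_\beta=\hat f-\frac{i}{4\pi\beta}\hat f''+O_{L^1}(\beta^{-2}).
$$

Since $\hat f\ge0$, the function $\beta\big(|\hat f-i\hat f''/(4\pi\beta)|-\hat f\big)$ lies between $0$ and $|\hat f''|/(4\pi)$. It tends to zero wherever $\hat f>0$. It vanishes almost everywhere on $\{\hat f=0\}$, because $\hat f''$ does. Dominated convergence gives $\beta d\to0$.

With $R=r\beta$, the bound of Proposition 7 becomes

$$
C\Big(r\sqrt{\beta d}+\|F_\beta\|_1^{-1}\int_{|\xi|>r}|F_\beta|\Big).
$$

Let $\beta\to\infty$ and then $r\to\infty$. ∎

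*Proof of Corollary 3.* A row on the boundary of two windows may be assigned to either, since one row affects none of our estimates. Call a window *bad* if, within it, a moving target $j$ shares a range with another target $k$. Then $|\tau_j-\tau_k|\le C/M$ throughout that window, with $C$ depending only on the scene.

Each $\tau_j-\tau_k$ has finitely many zeros, so the total length of the bad windows tends to zero as $M\to\infty$. With one moving target, $|\tau_j'-\tau_k'|\ge v-v_0$, and this length is $O(1/M)$.

On a bad window, (3.1) gives $|S-S_o|_1\le|D|_1+|S_o|_1$. By (3.2), the limit of the right side is at most a constant times the window length. The constant does not depend on the normalized pulse or the weight. Every other window satisfies (H) with $\theta=0$, so Theorem 2 applies to it. In the general case, choose $M$ first and then $\beta$. ∎

### 3.5 Velocity thresholds

*Proof of Theorem 4.* Label the moving target $1$ and the stationary target $2$. The intervals $\tau_1(I)$ and $\tau_2(I)$ form a cell system of tolerance zero. Pass to a subsequence as in Theorem 1. If $\lambda_\infty=\infty$, then $\mathcal E\to1$. If $\lambda_\infty=0$, Lemma 6 gives $g=0$ and $\lim\mathcal E\ge\kappa\ge1$.

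Otherwise put $\mu_1=\lambda_\infty/\sqrt v$ and $\mu_2=\lambda_\infty/\sqrt{v_0}=\sqrt q\,\mu_1$. The functional $\Phi$ decouples. By Lemma 6, each $g_j$ minimizes

$$
\|\hat g\|_1+\mu_j\|f-g\|_1 \tag{3.15}
$$

over $X$. With $r_j=\|f-g_j\|_1$, we also have

$$
\lim\mathcal E\ge\|g_1\|_1+\kappa r_2. \tag{3.16}
$$

(a) Testing each minimizer against the other gives $(\mu_1-\mu_2)(r_1-r_2)\le0$. If $q<1$, then $r_1\le r_2$, and (3.16) is at least $1-r_1+r_2\ge1$.

(b) Suppose that $\lim\mathcal E=0$. Then $g_1=0$ and $g_2=f$, where $f$ is the normalized pulse (2.2). Neither $f$ nor $\hat f$ has a zero. Put $z=f/|f|$. One-sided derivatives of (3.15) in a Schwartz direction $h$ give

$$
\mu_1\Big|\int\bar zh\Big|\le\|\hat h\|_1,\qquad\Big|\int\bar c_\beta h\Big|\le\mu_2\|h\|_1 .
$$

Since $|\hat z|^2=\beta+\beta^{-1}$ and $|c_\beta|^2=\beta^{-1}$, these imply $\mu_1^2(\beta+\beta^{-1})\le1$ and $\mu_2^2\ge\beta^{-1}$. Hence $q\ge1+\beta^{-2}$.

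(c) Now $f=\hat f=e^{-\pi u^2}$. Let $k_w(u)=(1-|u|/w)_+$. Then $\|k_w\|_1=w$, $\|\hat k_w\|_1=1$ and $f(w)k_w\le f$.

Compare $g_1$ with $g_1+f(w)k_w$. Pointwise, the integrand $|f-g_1|$ changes by at most $-f(w)k_w+2|g_1|$. So

$$
0\le f(w)+\mu_1\big(-wf(w)+2\|g_1\|_1\big).
$$

Compare $\hat g_2$ with $\hat g_2-f(w)k_w$. Since $\|\hat g_2-\hat f\|_\infty\le r_2$, the integrand $|\hat g_2|$ changes by at most $-f(w)k_w+2r_2$ on $[-w,w]$, and is unchanged elsewhere. So

$$
0\le-wf(w)+4wr_2+\mu_2f(w).
$$

Take $w=2/\mu_1$ in the first inequality and $w=2\mu_2$ in the second. Comparing $g_1$ with $f$ also gives $\mu_1r_1\le1$. We obtain

$$
\|g_1\|_1\ge\frac{e^{-4\pi/\mu_1^2}}{2\mu_1},\qquad r_2\ge\frac{e^{-4\pi\mu_2^2}}8,\qquad\|g_1\|_1\ge1-\frac1{\mu_1}. \tag{3.17}
$$

If $\mu_1\ge2$, then (3.16) is at least $1/2$. If $\mu_1<2$, note that $\mu_1^{-2}\mu_2^2=q$, so one of these two factors is at most $\sqrt q$. The first two bounds in (3.17) then give $\lim\mathcal E\ge\frac18e^{-4\pi\sqrt q}$.

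Finally let $\kappa>8$ and $A=\sqrt{\log(\kappa/8)/(4\pi q)}$. If $\mu_1\le A$, then $\kappa r_2\ge1$. If $\mu_1>A$, then $\|g_1\|_1\ge1-1/A$. ∎

### 3.6 Comparison with the weight $\eta^*$

Let $A$ be the echo of a straight trace of slope $w>0$, restricted to the columns that the trace sweeps. Lemma 5, with the duality argument of Lemma 6, gives

$$
\frac{\|A\|_*}{\|A\|_1}=(1+o(1))\,B\sqrt{\Delta s\Delta t}\;\sqrt w\;\frac{\|\hat f\|_1}{\|f\|_1}.
$$

This is the square root law found in [5]. Take slopes $v_0$ and $v$ as representatives of the two classes. Then $\eta_{\max}/\eta_{\min}\to\sqrt{v/v_0}$ for every pulse, so the ratio criterion does not see the effect of the chirp. Nor does it see shadows: in Section 2.3 the ratio can be close to $\sqrt K$, and every weight fails.

For the chirped Gaussian, the criterion reads

$$
\frac{v_0}{\sqrt{1+\beta^2}}\le\lambda^2\le\frac{v}{\sqrt{1+\beta^2}} .
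$$

The interval (2.3) has the same geometric center, and the ratios of corresponding endpoints tend to one as $\beta\to\infty$. So for chirped Gaussian data satisfying (H), the geometric mean rule of [5] attains the optimal error whenever (2.3) is nonempty.

## 4 Conclusions

In the limit (1.2), under (H) and $v>v_0$, the least error of RPCA over all pulse shapes and weights is exactly the shadowed fraction $\theta$. Two changes to the processing remove two different errors. A chirp removes the loss caused by full pulse compression, and slow time windows remove the shadows. Together they give arbitrarily accurate separation whenever $v>v_0$. For $v<v_0$, there are two-target scenes on which no pulse shape or weight helps.

The results are asymptotic and give no convergence rate. They do not cover noise, continuous clutter, constant or parallel traces, pulse shapes that vary with $B$, or the tensor method of [6]. They also make no claim about the particular simulations in [5], where the stationary traces cross only a few resolution cells.

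## Appendix A Estimates of the $\ell_1$ norm

We prove Lemma 5(i). If $\psi$ is a Schwartz function or the modulus of one, then, uniformly in $x$,

$$
\Big|B\Delta t\sum_{t\in\Delta t\mathbb Z}\psi(B(t-x))-\int\psi\Big|\le B\Delta t\operatorname{Var}\psi\to0 .
$$

The terms with $t$ at a fixed positive distance from $x$ contribute $o(1)$.

Discard the rows within $\delta$ of an endpoint of a pass. They contribute $O(\delta)+o(1)$ to every quantity in the lemma. On the remaining rows, each $\tau_j(s)$ stays a positive distance from the endpoints of all cells. So for $s\in I_b$, the sum over $t\in J$ converges uniformly to the full integral. Summing over rows and letting $\delta\to0$ proves the two limits.

On the retained rows inside the passes of $j$, the remainder $R_j$ consists of tails and contributes $o(1)$. The rows outside these passes contribute at most $|\sigma_j|\varepsilon+o(1)$.

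Finally, $R_j$ vanishes on the rectangles of target $j$. If $I_b\times J$ belongs to another target, then $\tau_j(s)\notin J$ for $s\in I_b$, because the passes over $J$ are disjoint. By compactness $\tau_j(I_b)$ is at positive distance from $J$, so this rectangle contributes $o(1)$. ∎

## Appendix B Estimates of the spectrum

### B.1 Nuclear norm

We prove Lemma 5(ii). By Fourier inversion, the block of $\mathcal T[h]$ with columns in $J$ equals $\int p_\xi(s)q_\xi(t)\,d\xi$, where

$$
p_\xi(s)=\sum_{b\in J}\mathbf 1_{I_b}(s)e^{i(\omega-2\pi B\xi)\tau_b(s)}\hat h_b(\xi),\qquad q_\xi(t)=\mathbf 1_J(t)e^{2\pi iB\xi t}.
$$

The passes over $J$ are disjoint, so

$$
\Delta s\|p_\xi\|_2^2\le\sum_{b\in J}(|I_b|+\Delta s)|\hat h_b(\xi)|^2,\qquad \Delta t\|q_\xi\|_2^2\le|J|+\Delta t .
$$

Each integrand has rank at most one and nuclear norm $\|p_\xi\|_2\|q_\xi\|_2$. The triangle inequality in $\xi$ and $J$, followed by dominated convergence, gives the claim. ∎

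### B.2 Spectral norm

We prove Lemma 5(iii). Constants may depend on the cell system and the profiles.

By Schur's test, $|\mathcal T[y]|_{\rm op}\le C\max_b\sup_u(1+|u|)^2|y_b(u)|$, with $C$ independent of $y$. The same seminorm controls $\|\hat y_b\|_\infty$. So we may assume $y_b\in C_c^\infty$. Let $Y_J$ be the block of $\mathcal T[y]$ with columns in $J$. We bound the blocks $Y_J^*Y_{J'}$ of the Gram matrix.

*Diagonal blocks.* Each row of $Y_J$ meets at most one pass, so we may remove the factors $e^{i\omega\tau_b(s)}$ without changing the norm. Then $|Y_J|_{\rm op}$ is the norm of the integral operator from $L^2(dt)$ to $L^2(ds)$ whose kernel is $BY_J$, extended as a constant on each grid rectangle.

On the grid rectangles attached to $I_b\times J$, replace this kernel by $By_b(B(t-\tau_b(s)))$. The change is at most $CB^2(\Delta s+\Delta t)$ and is supported where $B|t-\tau_b(s)|\le C$. By Schur's test it has norm $O(B\Delta s+B\Delta t)=o(1)$.

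The new operator is a restriction of $x\mapsto\big((k_b*x)(\tau_b(s))\big)_{b\in J}$, where $k_b(t)=By_b(-Bt)$ and $s$ ranges over $I_b$ enlarged by $\Delta s$. Change variables to $\tau_b(s)$ and use property 2 of the cell system. The squared norm of the image of $x$ is then at most

$$
(1+\varepsilon+o(1))\sum_{b\in J}\frac{|I_b|}{|J|}\|k_b*x\|_2^2 .
$$

Plancherel's theorem gives the required bound for $|Y_J|_{\rm op}^2$.

*Off-diagonal blocks.* For $J\ne J'$, the block $Y_J^*Y_{J'}$ is a finite sum, over $b\in J$ and $b'\in J'$, of matrices with $(t,t')$ entry

$$
\sum_{s\in I_b\cap I_{b'}}e^{i\omega(\tau_{b'}-\tau_b)(s)}\,\overline{y_b(B(t-\tau_b(s)))}\;y_{b'}(B(t'-\tau_{b'}(s))). \tag{B.1}
$$

If the two passes belong to the same target, they are disjoint and the sum is empty.

Otherwise we use the Kusmin–Landau inequality [4, Theorem 2.1]. It states that if $\varphi$ is continuously differentiable on an interval, and $\varphi'$ is monotone and at distance at least $\delta>0$ from $\mathbb Z$, then $|\sum_ne^{2\pi i\varphi(n)}|\le C/\delta$, where $n$ runs over the integers in that interval and $C$ is absolute.

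Take $\varphi(x)=\omega(\tau_{b'}-\tau_b)(x\Delta s)/(2\pi)$. Property 2 and (1.2) give $c\,\omega\Delta s\le|\varphi'|\le1/2$ for some $c>0$. By analyticity, $\varphi'$ has a bounded number of intervals of monotonicity. So all partial sums of the exponential in (B.1) are $O(1/(\omega\Delta s))$.

The remaining factor in (B.1) has bounded supremum and bounded total variation in $s$, since $\tau_b$ and $\tau_{b'}$ are monotone on their passes. Summation by parts shows that (B.1) is $O(1/(\omega\Delta s))$.

For fixed $t$, the nonzero terms confine $s$, and hence $t'$, to intervals of length $O(1/B)$. The same holds with $t$ and $t'$ exchanged. Each row and column thus has $O(1/(B\Delta t))$ nonzero entries, and Schur's test gives

$$
B^2\Delta s\Delta t\,\|Y_J^*Y_{J'}\|=O(B/\omega)\to0 .
$$

There are finitely many blocks, so the lemma follows. ∎
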